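# Steering for Output Volume: Approximation Algorithms and Matching Hardness up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time steering can diversify $N$ reasoning paths by maximizing the log-volume of their $p$-dimensional hidden activations. Hidden volume is only a proxy, and one would rather measure volume after the model's readout. For linear readouts, we determine up to absolute constants the worst-case additive loss that a polynomial-time algorithm must incur, assuming $\mathrm P\ne\mathrm{NP}$. If $p\ge 3N/2$ and the readout metric has condition number at most $\kappa>1$, this loss is $\Theta(N\min\{1,\log\kappa\})$. Thus any fixed bound $\kappa>1$ already permits exponential inapproximability of the volume, even for diagonal readouts and unit budgets. For $\kappa\le e$, maximizing hidden volume is optimal up to a constant factor in the loss. Without a readout, and with more paths than dimensions, the optimal loss is $\Theta(\min\{p,N-p\})$, provided this minimum is at least a fixed power of $N$. Both lower bounds come from one reduction from Max-Cut, which uses quantum expanders to prevent Boolean variables from rotating into one another.

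## 1 Introduction

Best-of-$N$ reasoning gains little when its candidates repeat one another. Ly et al. (2025) address this with SPREAD, which adds a bounded vector $v_i$ to the hidden activation $h_i$ of each path. The vectors maximize the total squared volume of all subsets of steered activations. This total equals
$$\det[I+(H+V)^\top(H+V)].$$
They prove that Riemannian block-coordinate descent approaches stationarity, and they caution that diverse activations need not give diverse outputs.

A direct response is to measure diversity nearer the output. SPREAD acts on the final layer. Apart from a scalar normalization, the logits are then a known linear function $x\mapsto Tx$ of the activation. We can keep the steering budgets and maximize the volume of the vectors $T(h_i+v_i)$. How much can an efficient algorithm gain from knowing $T$?

A second question concerns scale. Repeated sampling has been run with $10^4$ candidates (Brown et al. 2024), well above the hidden dimension $1536$ in the SPREAD experiments. How well can we steer once the paths outnumber the dimensions?

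**Contributions.** We answer both questions in the worst case, up to absolute constants.

- For $p\ge3N/2$ and readout metrics of condition number at most $\kappa$, we achieve loss $O(N\min\{1,\log\kappa\})$ in log-volume. Improving this by a sufficiently large constant factor is NP-hard (Theorem 3).
- For the original objective with $N>p$, we achieve loss $O(\min\{p,N-p\})$. We prove matching hardness when this minimum is at least a fixed power of $N$ (Theorem 4).
- As an intermediate step, we prove a constant hardness gap for the unbalanced orthogonal Procrustes problem with data of bounded spectral norm (Theorem 7).

Section 2 discusses earlier work and Section 3 states the main theorems. Section 4 gives the algorithms, and Section 5 describes the reduction. The appendix contains the proofs.

**Notations.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We set $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $[A,B]=AB-BA$. Eigenvalues $\lambda_j(A)$ are in decreasing order, and $e_b(A)$ is their $b$-th elementary symmetric polynomial. Projections are orthogonal. A rank-$q$ partial isometry is a matrix $UW^\top$ where $U$ and $W$ each have $q$ orthonormal columns. Constants in $O(\cdot)$ are absolute.

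## 2 Literature Review

**Activation steering.** Ly et al. (2025) show that their objective is non-convex, but give no hardness reduction or approximation bound. Zhu et al. (2026) require orthogonal steering vectors and also prove a stationarity guarantee. Park et al. (2026) and Wang et al. (2026) steer a single path using the geometry of the output distribution. Our question is what happens when output geometry is combined with the joint steering of a batch.

**Determinant maximization.** Selecting vectors of maximum volume from a finite list is exponentially hard to approximate (see Di Summa et al. 2015). Nikolov (2015), Madan et al. (2020) and Bansal and Xu (2026) give algorithms for such problems. Lower bounds for selection encode discrete choices in the list. In steering, every vector ranges over a whole ball, so these reductions do not apply directly. Our algorithms borrow Nikolov's spectral relaxation and his use of conditional expectations. The semidefinite lift is standard (see Beck 2007).

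**Optimization over orthogonal frames.** General quadratic objectives are NP-hard on the Stiefel manifold (Lai, Lim, and Ye 2025), and the non-commutative Grothendieck problem has a constant hardness gap (Briët, Regev, and Saket 2017). We need the much narrower Procrustes form $\operatorname{tr}Q^\top\Omega Q+2\langle\bar B,Q\rangle$, studied algorithmically by Eldén and Park (1999). We know of no earlier constant gap for this form.

Our gadget uses the explicit quantum expanders of Gross and Eisert (2008). Using expanders to keep many tuples of matrices apart appears in Pisier (2014). Encoding commutation relations by invariant subspaces is classical (Brenner 1967).

## 3 Diverse Steering under the Complexity Lens

An instance consists of rational activations $H\in\mathbb R^{p\times N}$, budgets $\alpha_i>0$ and a readout metric $S=T^\top T\succeq0$. The problem is
$$F_S^\star=\max_{\forall i:\ \|v_i\|_2^2\le\alpha_i}F_S(V),\qquad F_S(V)=\log\det[I+(H+V)^\top S(H+V)].\tag{1}$$
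SPREAD is the case $S=I$. If $S$ has condition number at most $\kappa$, rescaling $H$ and the budgets lets us assume $I\preceq S\preceq\kappa I$.

**Definition 1 (Loss).** The loss of a feasible $V$ is $F_S^\star-F_S(V)$.

A loss of $\Delta$ corresponds to a factor $e^\Delta$ in total squared volume. Optimizing the hidden volume can incur a large loss.

**Example 2 (Cost of ignoring the readout).** Take $p=2N$, $H=0$, $\alpha_i=1$ and $S=\operatorname{Diag}(\kappa I_N,I_N)$. Every orthonormal frame maximizes $F_I$. A frame supported on the last $N$ coordinates has loss $N\log\frac{1+\kappa}{2}$ for $F_S$.

The first theorem shows that this cost can be capped at $O(N)$, and that its linear growth in $N$ is unavoidable. Call a function $p(N)$ *admissible* if it is polynomially bounded and computable in time polynomial in $N$. All algorithms below are deterministic and run in time polynomial in the input length and $\log(1/\varepsilon)$.

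**Theorem 3 (Steering through a readout).** There is an absolute constant $c>0$ such that the following holds for every $\kappa>1$, on instances with $N\le p$ and $I\preceq S\preceq\kappa I$.

1. A polynomial-time algorithm has loss at most $N\min\{\log\kappa,\log(4e)\}+\varepsilon$.
2. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always has loss at most $cN\min\{\log\kappa,1\}$. This holds even when $S$ is diagonal, all $\alpha_i=1$, and $p=p(N)\ge3N/2$ is any prescribed admissible function.

For $\kappa\le e$, full knowledge of the readout therefore improves the worst-case guarantee of hidden-volume maximization by at most a constant factor.

**Theorem 4 (More paths than dimensions).** There is an absolute constant $c>0$ such that the following holds on instances with $S=I$ and $N>p$. Write $k=\min\{p,N-p\}$.

1. A polynomial-time algorithm has loss at most $p\min\{\log(N/p),\log(4e)\}+\varepsilon\le2.4k+\varepsilon$.
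2. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always has loss at most $ck$. This holds under either of the following restrictions, imposed separately:
   - all budgets equal $1$;
   - $p=p(N)$ is a prescribed admissible function with $k\ge N^\xi$ for a fixed $\xi>0$ and all large $N$.

## 4 Approximation Algorithms for Steering

Throughout this section, $d=\min\{p,N\}$.

### 4.1 Lifting and Rounding

Let $S=I$. For $V\in\mathbb R^{p\times N}$ and symmetric $\Theta\in\mathbb R^{N\times N}$, put $M=I+H^\top H+H^\top V+V^\top H+\Theta$. Consider
$$\begin{aligned}\max_{V,\Theta,\nu}\quad&\sum_{j=1}^d\log\nu_j\\ \text{s.t.}\quad&\Theta\succeq V^\top V,\qquad\Theta_{ii}\le\alpha_i\quad(i\le N),\\ &\nu_j\ge\tfrac12,\qquad\sum_{i=j}^d\nu_i\le\sum_{i=j}^N\lambda_i(M)\quad(j\le d).\end{aligned}\tag{2}$$
A sum of smallest eigenvalues is concave, so (2) is a convex program.

> **Algorithm 1: Lift, project and round**
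>
> 1. Solve (2). Stack $\tilde V=[V;(\Theta-V^\top V)^{1/2}]$ and $\tilde X=[H;0]+\tilde V$.
> 2. Let $U\in\mathbb R^{(p+N)\times p}$ contain $p$ leading left singular vectors of $\tilde X$. Set $V'=U^\top\tilde V$, and let $C$ be the first $p$ columns of $U^\top$.
> 3. Take a singular value decomposition $C=\sum_{j=1}^pc_ja_jb_j^\top$. Replace each $c_j$ in turn by the sign $\pm1$ that makes $\det[I+(CH+V')^\top(CH+V')]$ larger.
> 4. Return $C^\top V'$.

**Proposition 5 (Rounding guarantee).** For $S=I$, Algorithm 1 has loss at most $d\log(N/d)+\varepsilon$.

### 4.2 Noise in the Leading Eigenspace

For a badly conditioned readout, it suffices to derandomize noise in its most sensitive directions.

> **Algorithm 2: Derandomized spectral noise**
>
> 1. Compute orthonormal eigenvectors $u_1,\dots,u_d$ for the $d$ largest eigenvalues of $S$.
> 2. Regard the $v_i$ as independent and uniform on $\{\pm\sqrt{\alpha_i}\,u_j:j\le d\}$.
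> 3. Fix $v_1,\dots,v_N$ in turn, each time maximizing the conditional expectation of $e^{F_S(V)}$.

**Proposition 6 (Noise guarantee).** For every $S\succeq0$, Algorithm 2 runs in polynomial time and has loss at most $d\log(4e)+\varepsilon$.

## 5 Hardness Analysis

With unit budgets, small activations and a nearly isotropic readout, good steering vectors are nearly orthonormal. To first order, choosing among such frames is a Procrustes problem.

**Theorem 7 (Procrustes gap).** There is an absolute $\gamma'>0$ with the following property. Fix an admissible $p(N)\ge3N/2$. Given a diagonal $0\preceq\Omega\preceq I_p$, a matrix $\bar B\in\mathbb R^{p\times N}$ with $\|\bar B\|_2\le1$ and a number $\beta'$, define
$$\phi(Q)=\operatorname{tr}Q^\top\Omega Q+2\langle\bar B,Q\rangle,\qquad\phi^\star=\max_{Q^\top Q=I_N}\phi(Q).$$
It is NP-hard to distinguish $\phi^\star\ge\beta'$ from $\phi^\star\le\beta'-\gamma'N$.

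Both Theorem 7 and the lower bound in Theorem 4 come from a problem about projections.

**Proposition 8 (Projection gap).** There is an absolute $\gamma>0$ for which the following promise problem is NP-hard. The input consists of:

- a symmetric $B\in\mathbb R^{2q\times2q}$ with $\|B-I\|_2\le\frac12$;
- a diagonal $\Lambda$ with $\|\Lambda\|_2\le1$;
- a vector $a\in[\frac15,\frac45]^{2q}$ with $\sum_ia_i=q$, and a number $\beta$.

With $\Phi(P)=2\|BP\|_*-\langle\Lambda,P\rangle$, the two cases are:

- **Yes:** some rank-$q$ projection with diagonal $a$ has $\Phi(P)\ge\beta$.
- **No:** every rank-$q$ projection has $\Phi(P)\le\beta-\gamma q$.

The difficulty is to obtain a gap proportional to the dimension. We would like each Boolean variable to occupy its own subspace, but a projection can mix these subspaces. Labeling $n$ subspaces by distinct eigenvalues penalizes mixing only weakly, since bounded labels must have gaps of order $1/n$. The next lemma separates any number of subspaces with twenty labels and a dimension-free constant.

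**Lemma 9 (Rigidity).** Let $m=2^b-1\ge n\ge3$ and $q=20nm$. For $z\in\mathbb R^n$, put $D_z=I_{20}\otimes\operatorname{Diag}(z)\otimes I_m$. In time polynomial in $q$, one can compute a rational projection $\Pi$ that commutes with every $D_z$ and satisfies
$$\min_z\|Y-D_z\|_F=O(\|[Y,\Pi]\|_F)$$
for every $Y=\operatorname{Diag}(Y_1,\dots,Y_{20})$ with blocks of size $nm$.

Two further propositions transfer these gaps to steering.

**Proposition 10 (Transfer to a readout).** For data as in Theorem 7 and $0<\eta\le\frac1{10}$, take $S=I+\eta\Omega$, $H=\eta\bar B$ and $\alpha_i=1$. Then
$$F_S^\star=N\log2+\tfrac\eta2\phi^\star+O(\eta^2N).$$

**Proposition 11 (Transfer to a large batch).** For data as in Proposition 8 and an integer $t\ge2$, take $p=2q$, $N=3q$, $S=I$ and $H=[tB,\ 0]$. Set $\alpha_i=\lceil t^4a_i\rceil$ for $i\le2q$ and $\alpha_i=t^6$ otherwise. Let
$$f_0=10q\log t+t^{-1}\Big(\beta+\sum_i\Lambda_{ii}a_i\Big).$$
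In the Yes case, $F_I^\star\ge f_0-O(q/t^2)$. In the No case, $F_I^\star\le f_0-\gamma q/t+O(q/t^2)$.

The activations in Proposition 10 are short, but this is inessential. Adding one common vector of polynomial length to all of them changes the objective by $O(\log N)$, as the appendix shows. The lower bound in Theorem 3 therefore also holds for nearly collapsed batches whose activations are much longer than the steering vectors.

## 6 Conclusions

We obtained matching bounds, up to absolute constants, for volume steering through linear readouts and for large batches. For well-conditioned readouts, they give a computational justification for optimizing hidden volume. For badly conditioned readouts, derandomized noise in the leading eigenspace attains the optimal order of loss.

The results are worst-case, and the hardness constants are small and unoptimized. They concern volume and make no claim about answer accuracy. The sharp constants remain open.

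## Appendix A. Proofs of Main Results

We use two published results.

**Max-Cut gap** (Berman and Karpinski 1999). For a graph on $n$ vertices and $x\in\{\pm1\}^n$, let $u(x)$ count the edges whose endpoints have equal signs, and let $u^\star=\min_xu(x)$. There is an absolute $\gamma_0>0$ such that, given a graph of maximum degree three and a number $u$, it is NP-hard to distinguish $u^\star\le u$ from $u^\star\ge u+\gamma_0n$.

**Quantum expanders** (Gross and Eisert 2008). There is an absolute $\lambda<1$ such that, for every odd $m\ge3$, there are explicit unitaries $U_1,\dots,U_8\in\mathbb C^{m\times m}$ with
$$\Big\|\tfrac18\sum_jU_jZU_j^*\Big\|_F\le\lambda\|Z\|_F\qquad\text{whenever }\operatorname{tr}Z=0.$$
They are products of Fourier, shift and phase matrices, so they can be approximated in polynomial time.

**Precision.** The gradient $2Y(I+Y^\top Y)^{-1}$ has spectral norm at most one. Hence
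$$|\log\det(I+Y^\top Y)-\log\det(I+Y'^\top Y')|\le\|Y-Y'\|_*\le\sum_i\|y_i-y_i'\|_2.\tag{3}$$
We analyze the algorithms in exact arithmetic. Solving (2) by the ellipsoid method and computing the factorizations with backward error $2^{-\mathrm{poly}}$ accounts for the term $\varepsilon$.

### Proof of Proposition 5

Any feasible $V$ gives a feasible point of (2) with the same value, by taking $\Theta=V^\top V$ and $\nu_j=\lambda_j(M)$. So (2) is a relaxation.

At its solution, write $\mu_j=\lambda_j(M)\ge1$, $w_j=1/\mu_j$ and $w_0=0$. The $w_j$ are nondecreasing, so summation by parts gives
$$\sum_{j\le d}\frac{\nu_j}{\mu_j}=\sum_{j\le d}(w_j-w_{j-1})\sum_{i=j}^d\nu_i\le\sum_{i=1}^N\mu_iw_{\min\{i,d\}}\le N.$$
By the AM–GM inequality, $\sum_{j\le d}\log\mu_j\ge F_I^\star-d\log(N/d)$.

We have $I+\tilde X^\top\tilde X=M$ and $U^\top\tilde X=CH+V'$. Thus the determinant in Step 3 initially equals $\prod_{j\le d}\mu_j$. Moreover, $\|C\|_2\le1$ and $\|v_i'\|_2^2\le\Theta_{ii}\le\alpha_i$.

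Varying $c_j$ moves $CH+V'$ along a line of rank at most one, so every minor is affine in $c_j$. By Cauchy–Binet, the determinant is a sum of squared minors and is therefore convex in $c_j$. One endpoint of $[-1,1]$ is at least as good as the current value.

At the end, $C$ is orthogonal. Hence $C^\top V'$ is feasible, and $H+C^\top V'$ has the same Gram matrix as $CH+V'$. ∎

### Proof of Proposition 6

Take $T=S^{1/2}$, $G=TH$ and $S_d=\sum_{j\le d}\lambda_j(S)u_ju_j^\top$. For $\mathbb J\subseteq[N]$, let $g_{\mathbb J}$ be the exterior product of the corresponding columns of $G$, and let $P_{\mathbb J}$ project onto their orthogonal complement. Sums below run over disjoint $\mathbb J,\mathbb K\subseteq[N]$, with $b=|\mathbb K|$ and $\alpha^{\mathbb K}=\prod_{i\in\mathbb K}\alpha_i$. Terms with $|\mathbb J|+b>d$ vanish.

We have
$$e^{F_S(V)}=\sum_{|\mathbb I|\le d}\Big\|\bigwedge_{i\in\mathbb I}(g_i+Tv_i)\Big\|_2^2.$$
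Each exterior product expands into at most $2^d$ terms. By the Cauchy–Schwarz and Hadamard inequalities,
$$e^{F_S^\star}\le2^d\sum_{\mathbb J,\mathbb K}\|g_{\mathbb J}\|_2^2\,\alpha^{\mathbb K}\prod_{j\le b}\lambda_j(P_{\mathbb J}SP_{\mathbb J}).\tag{4}$$

For the random vectors of Algorithm 2, the cross terms have mean zero. Also, $b$ independent vectors with second-moment matrix $\Sigma$ have expected squared volume $b!\,e_b(\Sigma)$. Therefore
$$\mathbb E\,e^{F_S(V)}=\sum_{\mathbb J,\mathbb K}\|g_{\mathbb J}\|_2^2\,\alpha^{\mathbb K}\,\frac{b!}{d^b}\,e_b(P_{\mathbb J}S_dP_{\mathbb J}).\tag{5}$$

If $j\le b\le d-|\mathbb J|$, interlacing gives $\lambda_j(P_{\mathbb J}S_dP_{\mathbb J})\ge\lambda_d(S)$. Since $S\preceq S_d+\lambda_d(S)I$, it follows that
$$\lambda_j(P_{\mathbb J}SP_{\mathbb J})\le2\lambda_j(P_{\mathbb J}S_dP_{\mathbb J}).$$
Now $e_b$ is at least the product of the $b$ largest eigenvalues, and $b!/d^b\ge e^{-d}$. Comparing (4) and (5) yields $\mathbb E\,e^{F_S(V)}\ge(4e)^{-d}e^{F_S^\star}$. Step 3 never decreases this expectation.

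To compute (5), consider the polynomial
$$\mathcal P(s,t)=\det\begin{pmatrix}I+tS_d&G\\-G^\top&I+s\operatorname{Diag}(\alpha)\end{pmatrix}.$$
Take the Schur complement of the upper left block, expand in principal minors, and apply Jacobi's complementary minor identity. This gives
$$\mathcal P(s,t)=\sum_{\mathbb J,\mathbb K}s^b\alpha^{\mathbb K}\|g_{\mathbb J}\|_2^2\det(I+tP_{\mathbb J}S_dP_{\mathbb J}).$$
Thus (5) is the sum of the coefficients of $s^bt^b$ weighted by $b!/d^b$, and interpolation finds them in polynomial time. To condition on $v_i$, add it to $h_i$ and set $\alpha_i=0$. ∎

### Proof of Lemma 9

For a real traceless $Z$, the expander property gives
$$8(1-\lambda)\|Z\|_F\le\sum_j\|[Z,U_j]\|_F.$$
Let $C_1,\dots,C_{16}$ be rational matrices within spectral distance $(1-\lambda)/8$ of the real and imaginary parts of the $U_j$. Then $\|C_j\|_2\le2$, and every real $Z$ satisfies
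$$4(1-\lambda)\Big\|Z-\frac{\operatorname{tr}Z}{m}I\Big\|_F\le\sum_j\|[Z,C_j]\|_F.\tag{6}$$

Take $n$ rows of the Sylvester–Hadamard matrix of order $m+1$ and delete the constant column. The resulting vectors $c_i\in\{\pm1\}^m$ satisfy $\|c_i-c_{i'}\|_2^2\ge2m$ for $i\ne i'$. On $\mathbb R^n\otimes\mathbb R^m$, define
$$E_j=I_n\otimes C_j\quad(j\le16),\qquad E_{17}=\bigoplus_{i=1}^n\operatorname{Diag}(c_i),\qquad E_{18}=I.$$
Let $\Pi$ project onto the range of the map
$$\mathcal T(v,w)=(v+E_1w,\ \dots,\ v+E_{18}w,\ v,\ w).$$
Each $E_j$ commutes with $\operatorname{Diag}(z)\otimes I_m$. Hence the symmetric matrix $D_z$ preserves this range and commutes with $\Pi$.

Put $\theta=\|[Y,\Pi]\|_F$ and $\mathcal T'(y)=(y_j-y_{19}-E_jy_{20})_{j\le18}$. Both $\mathcal T$ and $\mathcal T'$ have spectral norm $O(1)$. Since $\Pi\mathcal T=\mathcal T$ and $\mathcal T'\Pi=0$,
$$\mathcal T'Y\mathcal T=\mathcal T'[Y,\Pi]\mathcal T.$$
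The blocks of the left side are $Y_j-Y_{19}$ and $Y_jE_j-E_jY_{20}$, so all have Frobenius norm $O(\theta)$. Using $E_{18}=I$, we conclude that every $Y_j$ is within $O(\theta)$ of $Y_{19}$, and that $\|[Y_{19},E_j]\|_F=O(\theta)$ for all $j$.

Apply (6) to each $m\times m$ block of $Y_{19}$, square, and sum. This gives $W\in\mathbb R^{n\times n}$ with $\|Y_{19}-W\otimes I_m\|_F=O(\theta)$. Finally,
$$2m\sum_{i\ne i'}W_{ii'}^2\le\|[W\otimes I_m,E_{17}]\|_F^2=O(\theta^2).$$
Taking $z_i=W_{ii}$ proves the lemma. ∎

### Proof of Proposition 8

Start from a Max-Cut instance with adjacency matrix $\Gamma_0$. We may assume $n$ exceeds any fixed constant. Choose any $m=2^b-1\ge n$ of polynomial size, and take $q$, $D_z$ and $\Pi$ from Lemma 9.

**Step 1: Cuts as projections.** Define
$$R=\tfrac15I+\tfrac35\Pi,\qquad P_0=\begin{pmatrix}R&0\\0&I-R\end{pmatrix},\qquad\widehat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
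Since $R-R^2=\frac4{25}I$,
$$(P_0+\widehat Y)^2-(P_0+\widehat Y)=\begin{pmatrix}YY^\top-\frac4{25}I&[R,Y]\\ [R,Y]^\top&Y^\top Y-\frac4{25}I\end{pmatrix}.\tag{7}$$
Thus, for $x\in\{\pm1\}^n$, the matrix $P_x=P_0+\frac25\widehat{D_x}$ is a projection. Its trace, and hence its rank, is $q$.

**Step 2: A quadratic objective.** Let $K=\operatorname{Diag}(1,\dots,20)\otimes I_{nm}$ and $\Gamma=I_{20}\otimes\Gamma_0\otimes I_m$. For $0<\tau\le\frac1{12}$, put
$$A=\begin{pmatrix}K+\tau\Gamma&0\\0&-K+\tau\Gamma\end{pmatrix},\qquad\mathcal L(Z)=AZ+ZA,\qquad\Psi(P)=\|\mathcal L(P-P_0)\|_F^2.$$
Note that $\|\Gamma\|_2\le3$ and $\|A\|_2\le21$.

View a matrix as a $40\times40$ array of blocks, with rows and columns labeled $1,\dots,20,-1,\dots,-20$. The map $\mathcal L$ acts separately on each block. If the two labels do not sum to zero, it multiplies the Frobenius norm of that block by at least $1-6\tau\ge\frac12$.

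Write a projection as $P=P_0+\widehat Y+\Delta$, where $\widehat Y$ collects the blocks of $P$ whose labels sum to zero. Then $Y$ is block diagonal with $\|Y\|_2\le1$, and
$$\Psi(P)\ge\tfrac14\|\Delta\|_F^2+2\tau^2\|\Gamma Y+Y\Gamma\|_F^2,\tag{8}$$
with equality if $\Delta=0$. We also have
$$\|\Gamma D_x+D_x\Gamma\|_F^2=\frac qn\sum_{i,i'}(\Gamma_0)_{ii'}(x_i+x_{i'})^2=\frac{8q}{n}u(x).$$
Hence $\Psi(P_x)=\omega u(x)$, where $\omega=\frac{64}{25}\tau^2q/n$.

**Step 3: Every minimizer is close to a cut.** Let $P$ minimize $\Psi$ over rank-$q$ projections. Since $u(x)\le3n/2$, we have $\Psi(P)=O(\tau^2q)$. By (8), $\theta:=\|\Delta\|_F=O(\tau\sqrt q)$.

The matrix $P'=P_0+\widehat Y$ has spectral norm at most $2$, and
$$P'^2-P'=\Delta-P'\Delta-\Delta P.$$
So the right side of (7) has Frobenius norm at most $4\theta$. This has two consequences.

- We have $\|[Y,\Pi]\|_F=O(\theta)$, so Lemma 9 gives $z$ with $\|Y-D_z\|_F=O(\theta)$.
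- The singular values of $Y$ are within $O(\theta)$ of the constant vector $\frac25$ in Euclidean norm, because $|\sigma-\frac25|\le\frac52|\sigma^2-\frac4{25}|$ for $\sigma\ge0$.

Singular values are $1$-Lipschitz in the Frobenius norm, so the second statement also holds for $D_z$. With $x_i=\operatorname{sign}z_i$, breaking ties arbitrarily, we obtain $\|Y-\frac25D_x\|_F=O(\theta)$. Substituting in (8) gives
$$\Psi(P)\ge\omega u(x)-O(\tau^2\theta\sqrt q)\ge\omega u^\star-O(\tau^3q).$$

Fix a sufficiently small rational $\tau$. There is then an absolute $\gamma_1>0$ with the following property. In the Yes case, some $P_x$ has $\Psi(P_x)\le\omega u$. In the No case, every rank-$q$ projection has $\Psi(P)\ge\omega u+\gamma_1q$.

**Step 4: Passing to the nuclear norm.** Let $B=I+\delta A$ for small $\delta>0$. If $P=UU^\top$ with $U^\top U=I_q$, then $\|BP\|_*=\operatorname{tr}(U^\top B^2U)^{1/2}$. Expanding the square root gives, uniformly in $P$,
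$$2\|BP\|_*=2q+2\delta\langle A,P\rangle+\delta^2\langle A^2,P\rangle-\delta^2\operatorname{tr}(PAPA)+O(\delta^3q).$$
Since $\mathcal L$ is self-adjoint,
$$\Psi(P)=2\operatorname{tr}(PAPA)+2\langle A^2-\mathcal L^2(P_0),P\rangle+\|\mathcal L(P_0)\|_F^2.$$
Set $\Lambda=2\delta A+2\delta^2A^2-\delta^2\mathcal L^2(P_0)$ and $b_0=2q+\frac{\delta^2}2\|\mathcal L(P_0)\|_F^2$. Combining the two displays gives
$$\Phi(P)=b_0-\tfrac{\delta^2}{2}\Psi(P)+O(\delta^3q).\tag{9}$$
Fix a rational $\delta$ so small that $\|B-I\|_2\le\frac12$, $\|\Lambda\|_2\le1$, and the error in (9) is at most $\delta^2\gamma_1q/16$.

**Step 5: Diagonalizing $\Lambda$.** The matrix $\Lambda$ is symmetric and block diagonal, with two $q\times q$ blocks. Run Jacobi's method on each block with rational rotations that at least halve the largest off-diagonal entry. After $O(q^2\log q)$ rotations of $O(\log q)$ bits each, we have a rational orthogonal $J=\operatorname{Diag}(J_1,J_2)$ such that the off-diagonal part of $J^\top\Lambda J$ has Frobenius norm at most one.

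Conjugate all matrices by $J$ and discard this part of $\Lambda$. The value of $\Phi$ changes by at most $\sqrt q\le\delta^2\gamma_1q/16$.

Because $J$ is block diagonal, $J^\top P_xJ$ has the same diagonal as $J^\top P_0J$ for every $x$. Call this diagonal $a$. Its entries lie in $[\frac15,\frac45]$ and sum to $q$. The proposition now holds with
$$\beta=b_0-\tfrac{\delta^2}2\omega u-\tfrac18\delta^2\gamma_1q,\qquad\gamma=\tfrac14\delta^2\gamma_1.\qquad∎$$

### Proof of Theorem 7

Take an instance of Proposition 8, and set $N=2q$ and $p=p(N)\ge3q$. For a constant $L\ge1$, first use the unnormalized data
$$\Omega_0=\operatorname{Diag}(-\Lambda,\ LI_q,\ -LI_{p-3q}),\qquad\bar B_0=[B;0;0].$$
Partition a frame as $Q=[Q_1;Q_2;Q_3]$ accordingly. Put $\rho^2=(q-\|Q_2\|_F^2)+\|Q_3\|_F^2$, where both summands are nonnegative. The objective is
$$\phi_0(Q)=Lq-L\rho^2-\operatorname{tr}Q_1^\top\Lambda Q_1+2\langle B,Q_1\rangle.$$

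In the Yes case, take a compact singular value decomposition $PB=U\Sigma W^\top$, and let $W_\perp$ complete $W$ to an orthogonal matrix. The frame $[UW^\top;W_\perp^\top;0]$ has value $Lq+\Phi(P)\ge Lq+\beta$.

For an arbitrary frame, choose a rank-$q$ projection $E$ with $Q_2E=Q_2$. Then $\|Q_1E\|_F^2\le q-\|Q_2\|_F^2$. The restriction of $Q_1$ to $\ker E$ has singular values $s_1,\dots,s_q\in[0,1]$, and
$$\sum_j(1-s_j)^2\le\sum_j(1-s_j^2)\le\|Q_3\|_F^2.$$
Replace these singular values by ones and extend by zero on the range of $E$. This gives a rank-$q$ partial isometry $Z$ with $\|Q_1-Z\|_F\le\rho$.

For $P=ZZ^\top$, we have $\langle B,Z\rangle\le\|PB\|_*=\|BP\|_*$. Therefore
$$\phi_0(Q)\le Lq+\Phi(P)+O(\rho\sqrt q)-L\rho^2\le Lq+\Phi(P)+O(q/L).$$
A large constant $L$ preserves a gap of $\gamma q/2$. Finally, set $\Omega=(\Omega_0+LI)/(2L)$ and $\bar B=\bar B_0/(2L)$. On frames, $\phi=\phi_0/(2L)+N/2$, so $\gamma'=\gamma/(8L)$ works. ∎

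### Proof of Proposition 10

For feasible $V$, let $Y=S^{1/2}(H+V)$. Extend $\phi$ to all matrices by its formula. Since $\|V\|_F^2\le N$,
$$\|Y\|_F^2=\|V\|_F^2+\eta\phi(V)+O(\eta^2N),\qquad\|Y-V\|_F=O(\eta\sqrt N).\tag{10}$$

If $V^\top V=I$, then $Y^\top Y=I+E$ with $\|E\|_2\le4\eta$. Expanding $\log\det(2I+E)$ and using (10) gives
$$F_S(V)=N\log2+\tfrac\eta2\phi(V)+O(\eta^2N).$$
This proves the lower bound.

For $s\ge0$, let $r=\sqrt{(1+s^2)/2}$. Then $\log r^2\le r^2-1-(r-1)^2$, and
$$|r-1|=\frac{|s-1|(s+1)}{2(r+1)}\ge\frac{|s-1|}4.$$
Hence
$$\log(1+s^2)\le\log2+\tfrac12(s^2-1)-\tfrac1{16}(s-1)^2.$$
Sum this over the singular values of $Y$. If $Q$ is an orthonormal polar factor of $Y$ and $\rho=\|Y-Q\|_F$, then (10) gives
$$F_S(V)\le N\log2+\tfrac\eta2\phi(V)-\tfrac{\rho^2}{16}+O(\eta^2N).$$
Moreover,
$$\phi(V)\le\phi(Q)+4\sqrt N\|V-Q\|_F\le\phi^\star+4\sqrt N\rho+O(\eta N).$$
The upper bound follows from $2\eta\sqrt N\rho-\rho^2/16\le16\eta^2N$. ∎

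To justify the remark at the end of Section 5, add a common vector $h_0$ to all activations. Let $E$ project orthogonally to $S^{1/2}h_0$. The matrix $EY$ does not change. Before and after the addition, the rank-one determinant formula gives
$$0\le F_S(V)-\log\det(I+Y^\top EY)\le\log(1+\|Y\|_2^2).$$
The right side is $O(\log N)$ when $\|h_0\|_2$ is bounded by a fixed power of $N$, with a constant depending on that power.

### Proof of Proposition 11

Put $\eta=1/t$. Write $V=t^2[V_1,V_2]$, where $V_1$ has $2q$ columns, and let $X=\eta B+V_1$. By Sylvester's identity,
$$F_I(V)=8q\log t+\log\det(\eta^4I+XX^\top+V_2V_2^\top).\tag{11}$$

In the Yes case, take a compact singular value decomposition $BP=U\Sigma W^\top$. Choose $V_1=UW^\top$ and $V_2=tU_\perp$. This is feasible because $V_1^\top V_1=P$ has diagonal $a$. Since $XW=U(I+\eta\Sigma)$, the matrix in (11) dominates
$$U(I+\eta\Sigma)^2U^\top+t^2U_\perp U_\perp^\top.$$
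Therefore $F_I(V)\ge10q\log t+2\eta\|BP\|_*-O(\eta^2q)\ge f_0-O(\eta^2q)$.

For the No case, note that $e^{F_I}$ is convex in each column. Some maximizer therefore uses every budget fully. For this maximizer,
$$(V_1^\top V_1)_{ii}=a_i+O(\eta^4),\qquad\|V_1\|_F^2=q+O(\eta^4q).\tag{12}$$

Choose a $q$-dimensional subspace containing the range of $V_2$. By Fischer's inequality, the determinant in (11) is at most the product of the determinants of its compressions to this subspace and to its orthogonal complement.

The first compression has trace $qt^2+O(q)$. By AM–GM, its log-determinant is at most $2q\log t+O(\eta^2q)$.

Let $s_1,\dots,s_q$ be the largest singular values of $X$. The second compression has log-determinant at most
$$\sum_{j\le q}\log(\eta^4+s_j^2)\le2\sum_{j\le q}(s_j-1)+2\eta^2q.$$
Choose a rank-$q$ partial isometry $Z$ with $\langle Z,X\rangle=\sum_{j\le q}s_j$. Set $P=Z^\top Z$ and $\rho=\|V_1-Z\|_F$. By (12),
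$$2\sum_{j\le q}(s_j-1)=2\eta\langle Z,B\rangle-\rho^2+O(\eta^4q)\le2\eta\|BP\|_*-\rho^2+O(\eta^4q).$$
Since $\Lambda$ is diagonal, (12) also gives
$$\langle\Lambda,P\rangle=\sum_i\Lambda_{ii}a_i+O(\rho\sqrt q+\eta^4q).$$
Substitute $2\|BP\|_*=\Phi(P)+\langle\Lambda,P\rangle$ and use $\Phi(P)\le\beta-\gamma q$. We obtain
$$F_I^\star\le f_0-\eta\gamma q+O(\eta\rho\sqrt q)-\rho^2+O(\eta^2q)\le f_0-\eta\gamma q+O(\eta^2q).\qquad∎$$

One more lemma adjusts the budgets and dimensions.

**Lemma 12 (Splitting paths).** Let $S=I$, let $m_1,\dots,m_N$ be positive integers, and put $r=\sum_i(m_i-1)$. In time polynomial in $r$ and the input length, one can construct an instance in dimension $p+r$ with $m_i$ paths of budget $\alpha_i/m_i$ for each $i$. Its optimal value is within $1$ of $F_I^\star+2r\log L$ for a known integer $L$.

*Proof.* Let $[O_1,O_2]$ be an orthogonal matrix of order $N+r$, where the columns of $O_1$ are the normalized indicators of the $N$ groups of new paths. Take $H'=[HO_1^\top;LO_2^\top]$.

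For a feasible $V'$, let $V_1'$ be its first $p$ rows. Put $V=V_1'O_1$, $W=V_1'O_2$ and $X=H+V$. The triangle inequality shows that $V$ is feasible for the original instance. Every feasible $V$ arises in this way, from $V'=[VO_1^\top;0]$.

Divide the last $r$ rows and columns of $I+(H'+V')(H'+V')^\top$ by $L$. The result is
$$\begin{pmatrix}I&W\\0&I\end{pmatrix}\begin{pmatrix}I+XX^\top&0\\0&I\end{pmatrix}\begin{pmatrix}I&W\\0&I\end{pmatrix}^{\!\top}$$
plus an error of spectral norm $O\big((1+\|H\|_F^2+\sum_i\alpha_i)/L\big)$.

The displayed matrix has log-determinant $F_I(V)$ and smallest eigenvalue at least $(1+\|W\|_2)^{-2}$, where $\|W\|_2^2\le\sum_i\alpha_i$. An integer $L$ of polynomial bit length thus makes the error in the log-determinant at most $\frac12$, uniformly in $V'$. By (3), rounding $H'$ to rationals costs at most another $\frac12$. ∎

### Proof of Theorem 3

The assumption on $S$ gives $F_I\le F_S\le F_I+N\log\kappa$. Since $d=N$, Algorithm 1 run on $F_I$ has loss at most $N\log\kappa+\varepsilon$ for $F_S$. Returning the better of its output and that of Algorithm 2 proves part 1.

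For part 2, let $\eta_0\le\frac1{10}$ be a small absolute constant. Fix a rational $\eta$ with
$$\tfrac12\eta_0\min\{1,\log\kappa\}\le\eta\le\eta_0\min\{1,\log\kappa\}.$$
The instance of Proposition 10 has unit budgets and a diagonal $S$ with $I\preceq S\preceq\kappa I$. By Theorem 7, its Yes and No values are separated, at a known threshold, by
$$\tfrac12\eta\gamma'N-O(\eta^2N)\ge\tfrac14\eta\gamma'N.$$
Evaluating the output of an algorithm with loss at most $\eta\gamma'N/8$ would distinguish the two cases. So $c=\eta_0\gamma'/16$ works. ∎

### Proof of Theorem 4

Part 1 follows from Propositions 5 and 6, together with $p\log(N/p)\le N-p$ and $\log(4e)<2.4$.

For part 2, fix a sufficiently large constant $t$ in Proposition 11. We obtain instances with $2q$ dimensions, $3q$ paths, bounded integer budgets and an NP-hard gap $\gamma_2q$, where $\gamma_2>0$ is absolute.

For unit budgets, apply Lemma 12 with $m_i=\alpha_i$. The new instance has $N-p=q\le p$, so $k=q$. Its gap is at least $\gamma_2q-2$.

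For a prescribed $p(N)$, choose $N$ polynomial in $n$ and large enough that $k\ge80n^2$. In Proposition 8 we were free to choose $m=2^b-1\ge n$. Take the largest such $m$ with $q=20nm\le k/2$. Consecutive choices differ by a factor of at most three, so $q\ge k/6$.

Split the first path into $p-2q+1$ paths by Lemma 12. This gives dimension $p$ and $p+q\le N$ paths. Add the remaining paths with zero activation and budget $N^{-2}$. By (3), they change the optimum by at most one. The gap is now at least $\gamma_2k/6-4$.

In both cases, $c=\gamma_2/12$ works for all sufficiently large instances. ∎
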